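# Universal Market Design with Uncertain Turnout

Claude

*Autonomous unpublished manuscript*

## Abstract

We study profit maximization when private values are arbitrary rather than draws from a common distribution. The only randomness is turnout. Those who attend are a random subset of $n$ traders, chosen independently of values, and no positive attendance figure has probability above $1/\sigma$. From any countable list of dominant-strategy mechanisms we build one dominant-strategy mechanism whose expected profit, at every profile of values and for every $k$, falls short of the $k$-th by at most $O(n\sqrt{\log(2k)/\sigma})$.

We prove this first for a monopolist on whose profit each contract has a bounded effect. We then prove it for a broker who must exactly clear a market for one good, given bounded values, sides of comparable size and unimodal turnout. Thus $b$ bits of outside market research are worth $O(\sqrt{b/\sigma})$ per trader, however values are correlated. This rate is tight in the worst case over turnout distributions. As an application with full attendance, a broker who knows only that values are bounded and stationary can asymptotically earn as much per capita as the best dominant-strategy mechanism for their joint distribution.

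## 1 Introduction

A dealer in used bicycles has a list of people who may come to buy or to sell. Before opening, he can hire a consultant to study them. His best trading rules depend on what the consultant would find: how values are distributed, which customers resemble one another, whose bid predicts whose. Wilson [24] urged that institutions should not lean on such details. What does the dealer lose by doing without the consultant?

Baliga and Vohra [3] answer this for one class of populations. Let buyers' values be independent draws from one unknown smooth distribution, and sellers' values from another. Then the distributions can be estimated from the bids without disturbing dominant strategies, and the loss per capita vanishes in large markets. Segal [22] obtains related results for a monopolist, and Loertscher and Marx [17] carry out the estimation within a clock auction. Hartline [14] surveys the field. All these results rest on the sampling model, which is what makes one trader's bid evidence about another's value.

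A second approach drops the sampling model and seeks a guarantee at every profile of values. It is due to Goldberg et al. [10] and, for a broker, to Deshmukh et al. [8]. The guarantee is relative to a benchmark, such as the best uniform price at which at least two units are sold. Hartline and Roughgarden [15] derive benchmarks from mechanisms that are optimal for identically distributed values. Chen, Gravin and Lu [6] characterize the monotone benchmarks attainable by a monopolist with zero cost. Closest to this paper, Balcan et al. [2] compete with a whole class of offers, which may depend on a buyer's public attributes but not on the other bids. None of these benchmarks is designed to capture what an informed designer can earn from correlated values. Baliga and Vohra object that the approach lacks a natural benchmark.

The benchmark one would like is the profit of any other truthful mechanism, and it appears hopeless. Let each buyer's value be $1/2$ or $1$, independently and with equal probability. A monopolist can earn $1/2$ per buyer. If a consultant tells her whether the number of high values is even, she can deduce each value from the other reports and earn $3/4$. One bit of research raises her profit by half.

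That bit is worthless, however, if a single buyer stays home. We show that this fragility is general. Suppose attendance is a random subset of the $n$ traders, independent of their values, and no positive attendance figure has probability above $1/\sigma$. We present two models.

The first is a monopolist selling any goods to buyers with any private types, where each contract has a bounded effect on profit. Given a countable list of truthful mechanisms, a single truthful mechanism comes within $O(n\sqrt{\log(2k)/\sigma})$ of the $k$-th, at every profile and for all $k$ (Theorem 1). The list may contain every truthful mechanism that has a finite description. When $\sigma\to\infty$ there is therefore a best mechanism among these, up to a vanishing loss per capita. The rate cannot be improved (Theorem 2).

The second is the broker of [3], who must clear the market exactly. We show how to restore exact clearing to any truthful rule, at a cost governed by its imbalance (Theorem 3). This gives the broker the same guarantee, provided values are bounded, the two sides are of comparable size and turnout is unimodal (Theorem 4). It also extends the conclusion of [3] from independent draws to every stationary process of bounded values, with no absentees and no assumption of densities or ergodicity (Theorem 5).

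Throughout, truthfulness means dominant strategies and individual rationality at every profile, both in expectation over the designer's lotteries. The comparison mechanisms must meet the same standard, so the side bets of Crémer and McLean [7] are excluded.

Here is the method. Each listed mechanism is scored by what it would have earned in every submarket of the traders present. Each trader faces a mechanism drawn using scores computed without his report. The difficulty, already visible in Remark 2 of [3], is that different traders then face different mechanisms and their trades need not fit together. We show that the scores are accurate and that the traders' draws nearly agree. Both facts come from one identity, which telescopes across market sizes. The broker then removes the remaining imbalance in rounds, each of which halves it.

Several ingredients are borrowed.

- The weights are exponential, as in Freund and Schapire [9]. Blum et al. [5] and McSherry and Talwar [19] use such weights to choose prices. When profit is additive across buyers, a bound like Theorem 1 also follows from the standard conversion of online learning rules to leave-one-out rules [16]. That argument does not produce agreement among the traders.
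- The score is a potential in the sense of Hart and Mas-Colell [13], and the telescoping resembles the area theorem for erasure channels [1].
- Agreement among leave-one-out estimates is central to Ha and Hartline [12]. Our measure of disagreement resembles the informational size of McLean and Postlewaite [18].
- Leaving a residual to an ignored agent goes back to Green and Laffont [11].
- Ordentlich [21] studies the analogous problem of matching the better of two arbitrary denoisers, where parity is again the obstacle and randomization the remedy. Weissman et al. [23] pass from individual sequences to stationary sources, as we do in Theorem 5.

## 2 Monopoly Pricing

There is a population $[n]=\{1,\dots,n\}$ of buyers. Buyer $i$ has a private type $v_i$ in an arbitrary set. A *contract* specifies what he receives and pays. He maximizes the expectation of a bounded utility that depends only on his own type and contract, and the null contract gives him zero. All functions are assumed measurable.

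The seller's profit is a function of the contracts. It is zero when all are null, and it changes by at most $L$ when one contract is changed. This permits many goods and any cost function with bounded marginal costs. The monopolist of [3], with values and prices in $[0,1]$, has $L=1$.

A *mechanism* $d$ specifies a lottery over contracts for each set $T$ of buyers present and each vector of their reports. Absentees get the null contract. It is *truthful* if, for every $T$ and whatever the others report, honest reporting maximizes each buyer's expected utility and makes it nonnegative. Write $\Pi(d,T)$ for its expected profit under honest reports. This depends on $v$ only through $v_T$, and $|\Pi(d,T)|\le L|T|$.

Turnout is described by a distribution $q$ on $\{0,\dots,n\}$. A number $m$ is drawn from $q$, and $T$ is a uniformly random set of size $m$. Define
$$\Pi_q(d,v)=E\,\Pi(d,T),\qquad \sigma=1\big/\max_{m\ge1}q_m .$$
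The profile $v$ is held fixed in this expectation. If everyone attends, $\sigma=1$. If buyers attend independently with a fixed probability in $(0,1)$, then $\sigma$ is of order $\sqrt n$. If turnout is uniform over $\delta n$ values, then $\sigma=\delta n$.

Let $b_k=\log_2(2k)$, which is roughly the number of bits needed to name the $k$-th item on a list.

**Theorem 1** *For every $q$ and every finite or countable list $d^1,d^2,\dots$ of truthful mechanisms, there is a truthful mechanism $d^*$ such that, for every profile $v$ and every $k$,*
$$\Pi_q(d^*,v)\ \ge\ \Pi_q(d^k,v)-2Ln\sqrt{b_k/\sigma}.$$

The following lemma is used in both models. It needs only that $\Pi(d^j,S)$ depends on $v_S$ alone, is bounded uniformly in $j$, and vanishes at $S=\emptyset$. We write $\mathrm{TV}$ for total variation distance and $\mathrm{KL}$ for relative entropy.

**Lemma 1** *Let $S$ be a random subset of $[n]$, uniform given its size, with $w_r=\Pr(|S|=r)\le1/\sigma$ for all $r\ge1$. Fix $\eta>0$ and positive weights $\pi_j$ on the list that sum to one. There are probability distributions $\mu(S)$ on the list, each depending only on $v_S$, with the following property. Put*
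$$D(S)=\sum_{i\in S}\mathrm{TV}\big(\mu(S),\mu(S\setminus i)\big).$$
*Then for every $v$, every $k$ and every $\Lambda\ge0$,*
$$E\sum_j\mu_j(S)\Pi(d^j,S)-\Lambda\sqrt{E\,D(S)^2}\ \ge\ E\,\Pi(d^k,S)-\frac{\ln(1/\pi_k)}{\eta}-\frac{\eta\Lambda^2n^2}{8\sigma}.\tag{1}$$

**Proof:** Define scores by $G_j(\emptyset)=0$ and
$$G_j(S)=w_{|S|}\,\Pi(d^j,S)+\frac1{|S|}\sum_{i\in S}G_j(S\setminus i).\tag{2}$$
By induction, $G_j(S)$ is the sum over $1\le r\le|S|$ of $w_r$ times the average profit of $d^j$ on the $r$-subsets of $S$. In particular, the scores are bounded uniformly in $j$, and $G_j([n])=E\,\Pi(d^j,S)$. Set
$$Z(S)=\sum_j\pi_je^{\eta G_j(S)},\qquad \mu_j(S)=\pi_je^{\eta G_j(S)}/Z(S).$$

Let $K(S)$ be the average over $i\in S$ of $\mathrm{KL}(\mu(S)\,\|\,\mu(S\setminus i))$. Substituting (2) gives
$$K(S)=\eta\,w_{|S|}\sum_j\mu_j(S)\Pi(d^j,S)-\ln Z(S)+\frac1{|S|}\sum_{i\in S}\ln Z(S\setminus i).\tag{3}$$
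Let $S_r$ be a uniform set of size $r$, and put $\bar K=\sum_{r=1}^nE\,K(S_r)$. Deleting a random member of $S_r$ gives a set distributed as $S_{r-1}$. So the logarithms in (3) telescope when we take expectations and sum over $r$. Since $Z(\emptyset)=1$ and $Z([n])\ge\pi_ke^{\eta G_k([n])}$,
$$E\sum_j\mu_j(S)\Pi(d^j,S)=\frac{\ln Z([n])+\bar K}{\eta}\ \ge\ E\,\Pi(d^k,S)-\frac{\ln(1/\pi_k)}\eta+\frac{\bar K}\eta.\tag{4}$$

The last term pays for disagreement. Pinsker's inequality, $\mathrm{TV}^2\le\mathrm{KL}/2$, and Cauchy–Schwarz give $D(S)^2\le n^2K(S)/2$. As $w_r\le 1/\sigma$, we have $E\,D(S)^2\le n^2\bar K/(2\sigma)$. Hence
$$\Lambda\sqrt{E\,D(S)^2}\le\Lambda n\sqrt{\frac{\bar K}{2\sigma}}\le\frac{\bar K}{\eta}+\frac{\eta\Lambda^2n^2}{8\sigma}.$$
Subtracting this from (4) proves (1). ∎

**Proof of Theorem 1:** Apply the lemma with $w=q$. When $T$ is present, draw an index $j$ from $\mu(T)$. For each $i\in T$, use a maximal coupling with $j$ to draw an index $j_i$ with distribution $\mu(T\setminus i)$. Thus $\Pr(j_i\ne j)=\mathrm{TV}(\mu(T),\mu(T\setminus i))$. Run each mechanism that has been drawn once, on all the reports and with fresh randomness. Give buyer $i$ his contract from $d^{j_i}$.

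Buyer $i$ faces a mixture of truthful mechanisms whose weights do not depend on his report, so the procedure is truthful. Its contracts differ from those of $d^j$ for at most $D(T)$ buyers in expectation. Its profit is therefore at least $\sum_j\mu_j(T)\Pi(d^j,T)-LD(T)$.

Put $A=Ln/\sqrt\sigma$ and $\eta=\beta/A$, where $\beta>0$. By (1) with $\Lambda=L$, the shortfall relative to $d^k$ is at most
$$A\left(\frac{\ln(1/\pi_k)}{\beta}+\frac\beta8\right).\tag{5}$$

We use (5) twice. For each $h\ge1$, apply it to the first $2^h$ mechanisms (or all of them, if there are fewer), with uniform weights and $\beta=\sqrt{8h\ln2}$. This yields a truthful mechanism $\hat d^h$ that falls short of each of them by at most $A\sqrt h$.

Now apply (5) to the list $\hat d^1,\hat d^2,\dots$, with $\pi_h=1/(h(h+1))$ and $\beta=4$. Call the result $d^*$. It falls short of $\hat d^h$ by at most $A(1+\ln(h+1))/2\le A\sqrt h$. For a given $k$, take $h=\lfloor b_k\rfloor$, so that $2^h\ge k$. ∎

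**Remark 1** Suppose a consultant observes the entire profile, though not the turnout, and sends one of $2^b$ messages. The seller chooses a truthful mechanism in response. Listing her responses shows that the message is worth at most $2Ln\sqrt{(b+1)/\sigma}$, under any prior.

Alternatively, let $P^1,P^2,\dots$ be any joint distributions of types. Put in position $k$ a mechanism that is nearly optimal for $P^k$ and $q$, and average over $v$. Then $d^*$ is nearly optimal for all the $P^k$ with $b_k$ small relative to $\sigma$.

**Remark 2** The seller can supply the uncertainty herself. Fix an integer $\sigma'$. Whoever attends, she dismisses $j$ of them at random, where $j$ is uniform on $\{0,\dots,\sigma'-1\}$ (everyone, if fewer than $j$ attend). She then applies Theorem 1 with those who attended as the population. At every profile she earns, up to $2Ln\sqrt{b_k/\sigma'}$, what $d^k$ would earn after the same dismissals. This is a benchmark that needs no model at all: *the profit of any listed mechanism that survives the loss of a few random customers.*

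This procedure does not use $q$. If $q$ is unimodal and we set $q_r=0$ for $r>n$, then
$$\sum_{r\ge1}|q_{r+j}-q_r|\le 2j/\sigma.\tag{6}$$
So the dismissals change the expected profit of $d^k$ by at most $2Ln\sigma'/\sigma$. For fixed $k$, the loss per capita vanishes whenever $\sigma'\to\infty$ and $\sigma'/\sigma\to0$.

The bound in Theorem 1 is sharp even in the simplest market.

**Theorem 2** *Let the seller have one good at zero cost, and let buyers have unit demand and values in $\{1/2,1\}$. In each case below there is a list of at most $2^b$ deterministic truthful mechanisms such that every truthful $d$ satisfies $\Pi_q(d,v)\le\Pi_q(d^k,v)-\Delta$ for some $v$ and $k$.*

*(i) $q$ is uniform on $\{n-\sigma+1,\dots,n\}$ with $2\sigma\le n$, $b$ is any positive integer, and $\Delta=\frac n{56}\min\{1,\sqrt{b/\sigma}\}$.*

*(ii) $q$ is arbitrary, $1\le m_0\le m_1\le n$, $b=m_1-m_0+5$, and $\Delta=\frac18\sum_{m=m_0}^{m_1}mq_m$.*

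**Proof:** We draw $v$ at random and compare expected profits. Suppose $v_i$ is uniform and independent of the other reports. Let $(x_L,t_L)$ and $(x_H,t_H)$ be buyer $i$'s probability of purchase and payment at his two values. Truthfulness gives $t_L\le x_L/2$ and $t_H\le t_L+x_H-x_L$. So his expected payment is at most $x_H/2\le1/2$.

(i) Let the values be independent and uniform, so that $d$ earns at most $E|T|/2$. Form $J=2\sigma$ disjoint blocks of $\ell=\lfloor n/J\rfloor$ buyers. Put $b'=\min\{b,J\}$ and form $b'$ disjoint groups of $h=\lfloor J/b'\rfloor$ blocks. Let $\xi_i=1$ if $v_i=1$ and $\xi_i=-1$ otherwise. The *sign* $\chi$ of a block is the product of its $\xi_i$.

For each $c\in\{-1,1\}^{b'}$ define a mechanism as follows. Suppose buyer $i$ belongs to a block in group $g$, and the whole block is present. He is offered the price $1$ if $c_g$ times the product of the other members' $\xi_j$ is $1$. In all other cases, buyers are offered $1/2$. A buyer in such a complete block pays $\frac12+\frac14(\xi_i+c_g\chi)$.

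Each block is complete with the same probability $\lambda\ge1-\ell\sigma/n\ge1/2$. For each $v$, choose $c_g$ to be the sign of the sum of the block signs in group $g$. Block signs are independent and uniform. The sum $X$ of $h$ of them satisfies $E|X|\ge(EX^2)^{3/2}/(EX^4)^{1/2}\ge\sqrt{h/3}$. The best listed mechanism therefore exceeds $E|T|/2$, on average, by at least
$$\frac{\lambda\ell b'}4\sqrt{\frac h3}\ \ge\ \frac n{16}\sqrt{\frac{b'}{6J}}\ \ge\ \Delta.$$
Here we used $\ell\ge n/(2J)$ and $h\ge J/(2b')$.

(ii) The construction is a ramp secret-sharing scheme [4]. Let $r=m_1+2$ and $r'=\max\{m_0-3,0\}$, so that $r-r'\le b$. Assign each buyer a vector $a_i\in\mathbb F_2^r$, and let $a_i'$ be its last $r'$ coordinates. Draw $u$ uniformly from $\mathbb F_2^r$. Set $v_i=1$ if $a_i\cdot u=1$ and $v_i=1/2$ otherwise.

There is one listed mechanism for each guess of the first $r-r'$ coordinates of $u$. If $a_i'$ lies in the span of $\{a_j':j\in T\setminus i\}$, then the guess and the other reports, through a fixed linear relation, imply a value for $i$. That value is his price. Otherwise his price is $1/2$.

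Compare the mechanism that guesses correctly with $d$. If $a_i$ lies in the span of $\{a_j:j\in T\setminus i\}$, the former collects $v_i$, and $d$ cannot collect more. If it does not, then $v_i$ is uniform and independent of the other reports, so $d$ collects at most $1/2$ on average. In that case the correct guess collects $3/4$ on average when $a_i'$ is spanned, and $1/2$ when it is not.

Now choose the $a_i$ independently and uniformly, and let $|T|=m\in[m_0,m_1]$. The vector $a_i$ is spanned with probability at most $2^{m-1-r}\le1/8$. The other $a_j'$ fail to span $\mathbb F_2^{r'}$ with probability at most $(2^{r'}-1)2^{1-m}\le1/4$. So each buyer in $T$ yields an advantage of $1/4$ with probability at least $1/2$. Some choice of the $a_i$ attains the average. ∎

With independent attendance at a fixed rate in $(0,1)$, the two theorems locate a threshold. Research of $o(\sqrt n)$ bits has vanishing value per capita in every population. Research of $O(\sqrt n)$ bits can be worth a constant per capita.

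## 3 Markets with a Broker

The population now consists of buyers, who each want one unit of a good, and sellers, who each own one. Each side has at least $\kappa n$ members, where $\kappa>0$. Values $v_i$ lie in $[0,1]$. Trader $i$'s contract is an expected net purchase $z_i\in I_i$ and an expected payment $t_i$, where $I_i=[0,1]$ for a buyer and $I_i=[-1,0]$ for a seller. His utility is $v_iz_i-t_i$.

A *rule* $y$ assigns contracts for each set $T$ and each vector of reports. Truthfulness is defined as before. The rule's profit and *imbalance* are
$$\Pi(y,T)=\sum_{i\in T}t_i,\qquad B(y,T)=\sum_{i\in T}z_i .$$
In this section a *mechanism* is a truthful rule whose imbalance is always zero. The traders' probabilities of ending up with an object then sum to the number of sellers present. Such probabilities are always generated by a lottery over assignments of exactly those objects. The broker never holds or lacks a unit.

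Recall the standard characterization [20]. A rule is incentive compatible exactly when $z_i$ is nondecreasing in $v_i$ and, up to a term independent of $v_i$,
$$t_i(v)=v_iz_i(v)-\int_{o_i}^{v_i}z_i(x,v_{-i})\,dx,\tag{7}$$
where $o_i=0$ for a buyer and $o_i=1$ for a seller. The payments (7) are the largest that are individually rational, and they lie in $[-1,1]$. We therefore lose nothing by requiring $t_i\in[-1,1]$.

Mixing mechanisms with trader-specific weights, as in Theorem 1, preserves truthfulness but destroys market clearing. Rationing the long side does not repair this, because the size of the imbalance depends on each trader's own report. Nor can we split the market in two, as in [3], because a listed mechanism may price one half using the bids of the other. The next result supplies a repair.

Call a set $T$ *$\gamma$-balanced* if each side makes up at least a fraction $\gamma$ of it.

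**Theorem 3** *Let $T$ be a $\gamma$-balanced set of $m$ traders, where $\gamma>0$, and let $y$ be a truthful rule. Let $p\ge0$ be an integer with $s=1+p\lceil4/\gamma^2\rceil\le m$. There is a mechanism for $T$ whose profit at every profile is at least*
$$E\,\Pi(y,S)-\frac4\gamma\sqrt{E\,B(y,S)^2}-\frac{2^{1-p}m}{\gamma},$$
*where $S$ is a uniformly random subset of $T$ of size $m-s$.*

**Proof:** Let $N$ be the number of sellers in $T$. Put $z_i^0=N/m$ for a buyer and $z_i^0=N/m-1$ for a seller, so that $\sum_iz_i^0=0$. For $|u|\le\gamma$, the *imposed contract* $f_i(u)$ has net purchase $z_i^0+u$ and payment $\min\{z_i^0+u,0\}$. Balance ensures that $z_i^0+u\in I_i$. Buyers pay nothing and sellers receive the highest possible value, so every type accepts.

A *scheme of depth $r$* assigns to each $r$-subset $S\subseteq T$ a truthful rule for all of $T$ that reads only the reports of $S$. Let $e(S)$ be that rule's imbalance divided by $m$. At a given profile, let $\|e\|$ be the root mean square of $e(S)$ over the $r$-subsets. The scheme's *profit* is the average of its rules' profits.

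We start from the scheme of depth $m-s$ that runs $y$ on $S$ and gives everyone else the null contract. It satisfies $|e|\le1$ and $m\|e\|=\sqrt{E\,B(y,S)^2}$.

*One round.* Let $h=\lceil4/\gamma^2\rceil$. We turn a scheme of depth $r$ into one of depth $r+h$.

For $|R|\ge r$, average the scheme's rules over the $r$-subsets of $R$. Denote the resulting net purchases by $\bar z_i(R)$ and their per capita imbalance by $e(R)$. For $|R|>r$, this gives
$$e(R)=\frac1{|R|}\sum_{i\in R}e(R\setminus i).\tag{8}$$

For $|R|>r$, define a *corrected rule*. Let $e_i=e(R\setminus i)$, which equals $e(R)$ if $i\notin R$, and let $\alpha_i=|e_i|/(\gamma+|e_i|)$. Trader $i$ receives his averaged contract with weight $1-\alpha_i$ and the imposed contract $f_i(-\gamma\,\mathrm{sgn}\,e_i)$ with weight $\alpha_i$. Since $e_i$ does not depend on his report, the corrected rule is truthful. It reads only the reports of $R$.

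Trader $i$'s net purchase is $\psi_i(e_i)$, where
$$\psi_i(x)=\frac{\gamma\bar z_i(R)+|x|z_i^0-\gamma x}{\gamma+|x|}
=\bar z_i(R)+\frac{|x|}{\gamma+|x|}\big(z_i^0-\gamma\,\mathrm{sgn}\,x-\bar z_i(R)\big).$$
The first expression shows that $\sum_i\psi_i(e(R))=0$. In the second, the bracket is a difference of two points of $I_i$, so $\psi_i$ is Lipschitz with constant $1/\gamma$. The per capita imbalance $\rho(R)$ of the corrected rule therefore satisfies
$$|\rho(R)|\le\frac1\gamma\cdot\frac1{|R|}\sum_{i\in R}|e(R\setminus i)-e(R)|.\tag{9}$$

The new scheme assigns to a set $R'$ of size $r+h$ the average of the corrected rules over a random $R\subseteq R'$. The size of $R$ is uniform on $\{r+1,\dots,r+h\}$, and $R$ is uniform given its size. Call the new per capita imbalance $e'(R')$.

To bound it, delete members of $R'$ one at a time at random, obtaining $R_{r+h}\supset\dots\supset R_r$. By (8), $e$ is a martingale along this chain, so its increments are orthogonal. By (9) and Jensen's inequality,
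$$e'(R')^2\le\frac1{\gamma^2h}\sum_{l=r+1}^{r+h}E\big(e(R_{l-1})-e(R_l)\big)^2\le\frac14\,E\,e(R_r)^2 .$$
So the round halves $\|e\|$ at each profile. It also halves any bound on $|e|$ that holds for all subsets and profiles.

The correction lowers trader $i$'s payment by at most $2\alpha_i\le2|e_i|/\gamma$. When $R'$, $R$ and $i\in T$ are drawn at random, $R\setminus i$ is uniform given its size. Jensen's inequality then gives $E|e_i|\le\|e\|$. The round thus costs at most $2m\|e\|/\gamma$ in profit.

*The last step.* After $p$ rounds the depth is $m-1$ and $|e|\le2^{-p}$ everywhere. Summing the geometric series, the profit lost so far is at most $(4/\gamma)\sqrt{E\,B(y,S)^2}$.

Put $\theta=2^{-p}/\gamma$. If $\theta\ge1$, the claimed bound is negative and we allow no trade. Otherwise, give trader $i$ with weight $1-\theta$ his contract averaged over the $m$ rules indexed by the sets $T\setminus j$. With weight $\theta$ give him $f_i(u_i)$, where
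$$u_i=-\frac{1-\theta}{\theta}\,e(T\setminus i).$$
We have $|u_i|\le\gamma$, and $u_i$ does not depend on $i$'s report. So this rule is truthful. Its imbalance is
$$(1-\theta)\sum_{j\in T}e(T\setminus j)+\theta\sum_{i\in T}(z_i^0+u_i)=0.$$
This step costs at most $2\theta m$. ∎

The repair charges for the root mean square of the imbalance, which is exactly the form of disagreement that Lemma 1 pays for. We can now prove the main result.

**Theorem 4** *For every $\kappa>0$ there is a constant $C$ with the following property. Suppose values lie in $[0,1]$, each side has at least $\kappa n$ members, and $q$ is unimodal. For every finite or countable list $d^1,d^2,\dots$ of mechanisms there is a mechanism $d^*$, truthful and exactly market clearing, such that for every $v$ and $k$,*
$$\Pi_q(d^*,v)\ \ge\ \Pi_q(d^k,v)-Cn\sqrt{b_k/\sigma}.$$

**Proof:** Set $\gamma=\kappa/2$, $p=\lceil\log_2\sigma\rceil$ and $s=1+p\lceil4/\gamma^2\rceil$. Obtain $S$ from the random set $T$ by deleting $s$ members at random, with $S=\emptyset$ if $|T|\le s$. Then $w_r=q_{r+s}\le1/\sigma$ for $r\ge1$, and Lemma 1 applies.

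Let $y$ be the rule that, when $S$ is present, gives trader $i$ the average of his contracts under the $d^j$, with weights $\mu_j(S\setminus i)$. It is truthful. The average with the common weights $\mu_j(S)$ clears the market. Net purchases range over intervals of length one and payments over an interval of length two. Hence
$$|B(y,S)|\le D(S),\qquad \Pi(y,S)\ge\sum_j\mu_j(S)\Pi(d^j,S)-2D(S).\tag{10}$$

If $T$ is $\gamma$-balanced and $|T|>s$, let $d$ be the mechanism that Theorem 3 constructs from $y$. Otherwise let $d$ allow no trade. In every case,
$$\Pi(d,T)\ge E[\Pi(y,S)\mid T]-\frac4\gamma\sqrt{E[D(S)^2\mid T]}-\frac{2n}{\gamma\sigma}-|T|\,\mathbf 1\{T\text{ is not balanced}\}.\tag{11}$$

Given $|T|=m\ge1$, the share of buyers in $T$ has mean in $[\kappa,1-\kappa]$ and variance at most $1/(4m)$. By Chebyshev's inequality, $T$ is unbalanced with probability at most $1/(\kappa^2m)$. The last term of (11) therefore has expectation at most $\sum_{m\ge1}q_m/\kappa^2\le n/(\kappa^2\sigma)$.

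Take expectations in (11) and use Jensen's inequality and (10). Then apply (1) with $\Lambda=2+4/\gamma$, $A=\Lambda n/\sqrt\sigma$ and $\eta=\beta/A$. This gives
$$\Pi_q(d,v)\ge E\,\Pi(d^k,S)-A\left(\frac{\ln(1/\pi_k)}\beta+\frac\beta8\right)-\frac n\sigma\left(\frac2\gamma+\frac1{\kappa^2}\right).$$
By (6), $E\,\Pi(d^k,S)\ge\Pi_q(d^k,v)-2ns/\sigma$. Since $\sigma\ge1$, the ratio $s/\sqrt\sigma$ is bounded by a constant that depends only on $\kappa$.

The shortfall of $d$ is thus at most the expression (5) plus $C'n/\sqrt\sigma$, where $C'$ depends only on $\kappa$. Applying this bound twice, as in the proof of Theorem 1, gives a mechanism $d^*$ with shortfall at most $2A\sqrt{b_k}+2C'n/\sqrt\sigma$. ∎

**Remark 3** The rate is sharp for the broker too. Let $q$ be uniform on the $\sigma$ largest sizes, with $\sigma\le\kappa n/4$. Apply the construction of Theorem 2(i) to $n'=\lfloor\kappa n/2\rfloor$ of the buyers, and give every other trader the value zero. The listed mechanisms trade only if at least $n'$ sellers are present and all of them report zero. They then buy the units they need at price zero. No mechanism can collect anything from a trader whose value is zero, so the same calculation gives a shortfall of $\frac{n'}{56}\min\{1,\sqrt{b/\sigma}\}$.

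We now return to the question of [3], in which everyone attends and the comparison is with a broker who knows the distribution. There are $\tau$ cohorts, each with $M_0\ge1$ buyers and $N_0\ge1$ sellers, so that $n=\tau(M_0+N_0)$. The cohorts' vectors of values are the first $\tau$ terms of a strictly stationary process with law $P$. Dependence within and across cohorts is otherwise unrestricted.

Let $\mathrm{OPT}_\tau(P)$ be the supremum of expected profit over all mechanisms for $\tau$ cohorts. In general no ranking by marginal virtual values attains it, since each trader's price should depend on what the other bids reveal about him.

**Theorem 5** *There are mechanisms $d^*_\tau$, not depending on $P$, such that for every stationary law $P$ with values in $[0,1]$,*
$$\frac1\tau\Big(\mathrm{OPT}_\tau(P)-E_P\,\Pi(d^*_\tau,[n])\Big)\to0\qquad\text{as }\tau\to\infty.$$

**Proof:** We first construct, for each $c$, a countable family $\mathcal Y_c$ of truthful rules for $c$ fully present cohorts. It has the following property. For every $P$, every mechanism $d$ for $c$ cohorts and every $\varepsilon>0$, some $y\in\mathcal Y_c$ satisfies
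$$E_P\,\Pi(y)\ge E_P\,\Pi(d)-\varepsilon,\qquad E_P|B(y)|\le\varepsilon.\tag{12}$$

Let $\mathcal C_i$ be the countable set of continuous, nondecreasing, piecewise linear maps from $[0,1]$ to $I_i$ with rational vertices. A rule belongs to $\mathcal Y_c$ if its payments are given by (7), and each $z_i(\cdot,v_{-i})$ is a member of $\mathcal C_i$ that depends only on the cell of a finite dyadic grid containing $v_{-i}$.

We may assume that $d$ also uses the payments (7). It then suffices to approximate each of its $z_i$ in $L^1$ under two measures: the law of $v$, and the product of Lebesgue measure with the law of $v_{-i}$.

Fix $\delta>0$ and $v_{-i}$. Let $\nu$ be the sum of Lebesgue measure and the conditional law of $v_i$. Choose finitely many points of $[0,1]$, including the endpoints, so that each open gap between them has $\nu$-measure at most $\delta$. Since $z_i(\cdot,v_{-i})$ is monotone, its linear interpolation at these points is within $\delta$ of it in $L^1(\nu)$. That interpolation is a uniform limit of members of $\mathcal C_i$.

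Choose the first member of $\mathcal C_i$, in a fixed enumeration, that is within $2\delta$ of $z_i(\cdot,v_{-i})$. This choice is measurable in $v_{-i}$ and takes countably many values. Finite unions of dyadic cells form an algebra that generates the Borel sets. So, outside an event of probability $\delta$, the choice agrees with one that is constant on the cells of some grid. The total error is at most $4\delta$, which proves (12).

Next we build a list for the market with $\tau$ cohorts. Given $c$ and $y\in\mathcal Y_c$, divide the cohorts into $\lfloor\tau/c\rfloor$ consecutive blocks of length $c$. Let $\hat y$ run $y$ in each block whose members are all present, and give everyone else the null contract.

Put $\kappa=\min\{M_0,N_0\}/(M_0+N_0)$. Turn $\hat y$ into a mechanism by Theorem 3, with $\gamma=\kappa/2$ and $p=\lceil\log_2n\rceil$, allowing no trade on sets to which that theorem does not apply. List these mechanisms in an order of the pairs $(c,y)$ that does not depend on $\tau$.

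Let $q$ be uniform on the $\sigma=\lceil\sqrt n\rceil$ largest sizes. The mechanism $d^*_\tau$ dismisses traders at random so as to produce the turnout $q$, and then runs the mechanism of Theorem 4 for this list.

Fix $P$, $c$, $d$ and $\varepsilon$, and take $y$ as in (12). Its position on the list is fixed, so the shortfall in Theorem 4 is $o(\tau)$. For large $\tau$, Theorem 3 applies to every set $T$ that can occur. The set $S$ in that theorem is independent of the values, is uniform given its size, and omits at most $\sigma+s=o(n)$ traders. Each block is therefore contained in $S$ with a probability $\lambda_\tau\to1$. By stationarity and (12),
$$E\,\Pi(\hat y,S)=\lfloor\tau/c\rfloor\,\lambda_\tau\,E_P\,\Pi(y),\qquad E\,B(\hat y,S)^2\le n\,E|B(\hat y,S)|\le n^2\varepsilon .$$
Theorems 3 and 4 and Jensen's inequality now give
$$\liminf_{\tau\to\infty}\frac{E_P\,\Pi(d^*_\tau,[n])}\tau\ \ge\ \frac{E_P\,\Pi(d)-\varepsilon}{c}-\frac{4(M_0+N_0)}{\gamma}\sqrt\varepsilon .$$

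Let $\varepsilon\to0$, and take the supremum over $d$ and $c$. The left side is at least $\sup_c\mathrm{OPT}_c(P)/c$. On the other hand, $d^*_\tau$ is itself a mechanism, so its expected profit is at most $\mathrm{OPT}_\tau(P)$. Both per-cohort profits therefore converge to $\sup_c\mathrm{OPT}_c(P)/c$. ∎

**Remark 4** Under the assumptions of [3], the optimal Bayesian mechanism ranks traders by ironed virtual values and can be implemented in dominant strategies. Its profit is then $\mathrm{OPT}_\tau(P)$. So, after rescaling values to $[0,1]$, Theorem 5 contains the asymptotic conclusions of Theorems 3 and 4 of that paper.

## 4 Conclusion

In the two markets studied here, a designer does not need a sampling model in order to learn from the bids. Uncertainty about how many traders will attend is enough. It provides a benchmark, the profit of any listed truthful mechanism, and it determines how long an outside report must be before it has value.

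The results have limits. Values are private, stakes are bounded, and attendance is independent of values. The guarantees are additive, so they say little about markets in which very few of the traders trade. Theorem 5 gives no rate of convergence. The mechanisms average over all submarkets, and we make no claim that they can be computed quickly.

Two questions remain. The first is which other hard feasibility constraints admit a repair like Theorem 3, since the argument uses the fact that any trader can absorb a little of the imbalance. The second concerns independent attendance, where Theorem 2 locates the threshold at $\sqrt n$ bits but does not determine the exact value of shorter reports.
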